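# NEAR-PERFECT VERIFIERS RULE OUT REWARD HACKING IN RLVR EXACTLY WHEN THE GRADIENT GEOMETRY IS ACUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from verifiable rewards (RLVR) often relies on verifiers that make mistakes, and a common way to screen them is their confusion matrix. Steinbrecher et al. (2026) built a log-linear policy class on which this screening fails even when the initial accuracy and Youden's index are close to 1. We determine exactly which classes have this weakness. Values close to 1 rule out collapse on every prompt if and only if different prompts have orthogonal centered features and each prompt's features form a simplex with acute dihedral angles. We also show that the failure is typical. For every single-prompt class with $N$ distinct feature vectors, each precision strictly between $1/(N-1)$ and $1-1/(N-1)$ is compatible with final accuracy both 1 and 0, and the upper endpoint is sharp. With fewer than $N-1$ parameters, every precision in $(0,1)$ is. The same conclusions hold for almost every class with shared parameters. All results allow any fixed step size.

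## 1 INTRODUCTION

RLVR trains a language model to produce completions that an automatic verifier accepts. If the verifier also accepts some wrong completions, training may concentrate on those. One would like to exclude this *reward hacking* in advance by checking that the verifier rarely errs on the base policy.

Steinbrecher et al. (2026, Proposition 1) show that such a check can fail. They construct a fully expressive log-linear class, an oracle and two verifiers with the following property. For every initial accuracy and Youden index in $(1/2,1)$, some common initialization gives the verifiers identical confusion matrices, yet exact policy gradient reaches accuracy 1 with one and 0 with the other. Their features are chosen by hand, which leaves open whether the phenomenon is rare and which geometries escape it.

We answer both questions through one number, the *acuteness* of the features. Our contributions are:

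1. We prove that acuteness determines a range of confusion matrices that allow both complete success and complete failure. This holds for every class with orthogonal prompts and for almost every class overall (Theorem 1).
2. We characterize, among all log-linear classes, those for which near-perfect initial statistics exclude collapse (Theorem 2).
3. We strengthen the original two-verifier statement. On an explicit class it holds from every initialization and, with six or more completions, for every positive confusion matrix. With enough prompts it holds on almost every class (Theorem 3).

## 2 RELATED WORK

**The impact of verifier errors.** Rad et al. (2026) show that Youden's index governs learning under random errors. They also find that the initially most likely good answer wins in their mean-field model, which is the mechanism behind Theorem 2(c). Egashira et al. (2026) observe plateaus and collapse under systematic errors. Zhou et al. (2026) report that checkpoints of equal accuracy can behave oppositely under one verifier, and derive a first-order tipping condition. The closest result is that of Steinbrecher et al. (2026). We use their model, their form of the update and their argument that the effective step sizes have infinite sum.

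**Growth of rare errors.** Shang et al. (2026) prove that reward errors on sufficiently unlikely outputs are harmless over a bounded horizon. Moya et al. (2026) characterize when the share of accepted errors grows at a given instant, and leave open how rare hacks become common. We address the infinite-horizon question for log-linear policies. Like Moya et al., we exploit that training never sees the oracle, so the oracle can be chosen after the trajectory.

**Geometry and large steps.** The correspondence between non-obtuse simplices and graph Laplacians is due to Fiedler (2011); see also Devriendt (2020). Our positive result combines it with the discrete maximum principle. Lemma 3 adapts the perceptron argument (Novikoff, 1962) and the two-phase view of large-step logistic regression (Wu et al., 2024).

## 3 PROBLEM SETUP

Prompts are uniform on a finite set $Q$, and the completion set $\mathcal A$ has $N\ge3$ elements. A *class* is a family of features $\phi(c,q)\in\mathbb R^d$, distinct within each prompt. An *instance* consists of a full-support base policy $\pi_0$, a binary oracle $r^\star$ and a binary verifier $r$. Training starts at $\theta_0=0$ and follows

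$$\pi_\theta(c\mid q)\propto\pi_0(c\mid q)\,e^{\langle\phi(c,q),\theta\rangle},\qquad \theta_{t+1}=\theta_t+\eta\,\nabla_\theta\mathbb E_{q,\,c\sim\pi_{\theta_t}}[r(c,q)].\tag{1}$$

A class is *fully expressive* if $\mathrm{softmax}(\langle\phi(\cdot,q),\theta\rangle)$ realizes every full-support policy. For such classes, choosing $\pi_0$ is the same as choosing an initialization. For other classes, Eq. (1) is the tangent model around an arbitrary base policy.

Let $V_t(q)$ and $U_t(q)$ be the means of $r$ and $r^\star$ on prompt $q$ at step $t$, and let $V_t,U_t$ be their averages. A prompt *collapses* if $U_t(q)\to0$. The confusion matrix $(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$ is the joint law of $(r,r^\star)$ under $\pi_0$. It determines the precision $\mathrm{TP}/(\mathrm{TP}+\mathrm{FP})$ and Youden's index $J_0=\mathrm{TPR}-\mathrm{FPR}$.

**Acuteness.** Let $K_q$ be the Gram matrix of the features of prompt $q$ after subtracting their unweighted mean, and let $L_q$ be its pseudoinverse. If these features are affinely independent, define

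$$\kappa_q:=\max\Big\{0,\ \min_{b\ne n}\frac{-L_q(b,n)}{L_q(n,n)}\Big\}.\tag{2}$$

Otherwise set $\kappa_q:=0$. The columns of $L_q$ sum to zero, so $\kappa_q\le1/(N-1)$. Equality holds for the *tabular* class, whose features are orthonormal. Geometrically, $\kappa_q>0$ says that the features span a simplex whose dihedral angles are all acute (Fiedler, 2011).

**Interaction between prompts.** A class is *decoupled* if the centered features of different prompts are orthogonal. This includes all single-prompt classes. It is *acute* if it is decoupled and every $\kappa_q$ is positive.

An *altitude* of prompt $q$ is the shortest vector from one of its features to the affine hull of some of its other features. A class is *generic* if some prompt $q_1$ has the following property: for each nonzero altitude $v$ of $q_1$ and each $q\ne q_1$, the function $\langle v,\phi(\cdot,q)\rangle$ is nonconstant. There are finitely many altitudes, so by Fubini's theorem Lebesgue-almost every class is generic, in every dimension.

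## 4 LIMITS OF CONFUSION-MATRIX STATISTICS ACROSS GEOMETRIES

We state the three results and then explain the ideas behind them. Full proofs are in Appendices A–C.

### 4.1 Provable insufficiency for almost every class

A verifier with $U_0=u$, $J_0=j$ and no false negatives has precision

$$\rho(u,j):=\frac{u}{u+(1-u)(1-j)}.$$

**Theorem 1.** *Consider any decoupled or generic class, and let $\bar\kappa=\max_q\kappa_q$. Let $\eta>0$, and let $u,j\in(0,1)$ satisfy*

$$\bar\kappa<\rho(u,j)<1-\bar\kappa.$$

*Then there are two instances with the same verifier, the same confusion matrix on every prompt, $U_0=u$ and $J_0=j$, such that $U_t\to1$ in the first and $U_t\to0$ in the second. If the class is decoupled, they can be chosen without false negatives and with $V_t\to1$.*

The condition always holds when $1/(N-1)<\rho(u,j)<1-1/(N-1)$. If $d<N-1$, then $\bar\kappa=0$ and the theorem covers all $(u,j)\in(0,1)^2$. This is the relevant regime for language models, where $N$ is exponential in the completion length.

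### 4.2 A characterization of the safe geometries

Theorem 1 leaves room for a guarantee at very high precision. The next result says exactly when one exists.

**Theorem 2.** *Fix a class and any $\eta>0$.*

**(a)** *Suppose the class is acute. In every instance, $U_t(q)\to1$ on each prompt where the verifier rejects some completion and has precision above $1-\kappa_q^{N-1}$. Moreover, if*

$$U_0J_0>1-\min_q\kappa_q^{N-1}/|Q|,$$

*then $\lim_tU_t(q)\ge U_0(q)>0$ on every prompt.*

**(b)** *Suppose the class is not acute. For all $u\in(1-1/|Q|,1)$ and $j\in(0,1)$, there is an instance with $U_0=u$ and $J_0=j$ in which $V_t\to1$ and some prompt collapses.*

**(c)** *For the tabular class, part (a) holds with $1/(N-1)$ in place of $\kappa_q^{N-1}$.*

Thus values of $U_0$ and $J_0$ close to 1 exclude collapse if and only if the class is acute. Every verifier with statistics $(u,j)$ has precision at least $\rho(u,j)$, by Eq. (7) below. Hence (c) shows that the upper endpoint in Theorem 1 is exact for the single-prompt tabular class.

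### 4.3 Two verifiers on a common base policy

The instances in Theorem 1 share a verifier but may differ in oracle and base policy. We now fix the oracle and base policy and vary the verifier. Write $U_t^{(k)}$ for the accuracy under $r^{(k)}$.

**Theorem 3.**

**(a)** *For every $Q$ and $N\ge4$, there are a fully expressive class, an oracle and two verifiers such that $U_t^{(1)}\to1$ and $U_t^{(2)}\to0$ from every base policy and for every $\eta>0$. If $N\ge6$, every confusion matrix with positive entries is shared by the two verifiers under some base policy. If $N\in\{4,5\}$, the same holds for every matrix with $\mathrm{TP}>0$, $\mathrm{FN}=0$ and $0<\mathrm{FP}<\mathrm{TN}$.*

**(b)** *Every generic class has an oracle with the following property. If $u,j\in(0,1)$ satisfy $|Q|\min\{u,1-u\}(1-j)\ge5$, there are a base policy and two verifiers with equal confusion matrices, $U_0=u$ and $J_0=j$, such that $U_t^{(1)}\to1$ and $U_t^{(2)}\to0$ for every $\eta>0$.*

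Part (a) implies Proposition 1 of Steinbrecher et al. (2026). For the 1024 prompts of their MATH experiments and $u=1/2$, part (b) covers every $j\in(0,0.99]$.

### 4.4 Proof intuition

Suppose the verifier rejects a single completion $n$. The update then points from $\phi_n$ to the policy-weighted mean of the accepted features. This vector never gets shorter, whatever the step size. Viewed backwards in time, long trajectories therefore start near the point of the accepted hull closest to $\phi_n$.

Some completion $b$ has weight at most $1/(N-1)$ at that point. For a suitable $n$, the weight is at most $\kappa_q$. If the policy concentrated on $b$ is attracting, its basin extends all the way back to that point, so $b$ can win from any initial share above $\kappa_q$. If it is not attracting, the features contain a non-acute triangle, and a direct argument applies.

In the acute case, $L_q$ is the Laplacian of a complete weighted graph. The logit changes act as voltages, with current entering at accepted completions and leaving at rejected ones. A completion that receives less than a fraction $\kappa_q$ of the current cannot have the highest voltage. This prevents rare false positives from catching up.

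## 5 DISCUSSION

### 5.1 Limitations and future work

For an acute prompt, the smallest share of accepted errors that permits collapse lies between $\kappa_q^{N-1}$ and $\kappa_q$. We do not determine it in general. The base policies in Theorem 1 may depend on $\eta$. Our constructions for coupled prompts use verifiers that are constant on all but one prompt, and we do not classify what happens when Youden's index must be high on each prompt separately. All results concern exact gradients, fixed features and an infinite horizon.

### 5.2 Conclusion

Confusion matrices fail to determine the outcome of RLVR on almost every log-linear class with at least four completions. A near-perfect verifier is guaranteed to be safe only under acute geometry, which requires at least $|Q|(N-1)$ parameters.

## A FULL PROOF OF THEOREM 1

**Reduction to one prompt.** Call a prompt *active* if the verifier is nonconstant on it. Inactive prompts contribute no gradient. If the class is decoupled, or if only one prompt is active, each active prompt follows the single-prompt dynamics with step size $\eta/|Q|$. When studying one prompt, we rename this step size $\eta$ and drop $q$.

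Let $p_t$ and $\nu_t$ be the policy conditioned on acceptance and on rejection. Differentiating gives

$$\theta_{t+1}=\theta_t+h_tw_t,\qquad h_t:=\eta V_t(1-V_t),\qquad w_t:=\mathbb E_{p_t}[\phi]-\mathbb E_{\nu_t}[\phi].\tag{3}$$

The sums $H_t:=\sum_{s<t}h_s$ diverge. Otherwise $\theta_t$ would converge, and $h_t$ would have a positive limit. We write $f_t:=\log\frac{V_t}{1-V_t}$.

**One rejected completion.** Suppose only $n$ is rejected. Put

$$B=\mathcal A\setminus\{n\},\qquad\psi_c=\phi_c-\phi_n,\qquad D=\max_c\|\psi_c\|,\qquad w(p)=\sum_{c\in B}p(c)\psi_c.$$

Then $w_t=w(p_t)$. With $Z_t=\sum_cp_t(c)e^{h_t\langle\psi_c,w_t\rangle}$, the dynamics become

$$p_{t+1}(c)=p_t(c)\,e^{h_t\langle\psi_c,w_t\rangle}/Z_t,\qquad f_{t+1}=f_t+\log Z_t.\tag{4}$$

This recursion is continuous on $\mathbb R\times\Delta(B)$, including the boundary of the simplex $\Delta(B)$. Call $b\in B$ *stable* if $\langle\psi_b-\psi_c,\psi_b\rangle>0$ for all $c\in B\setminus\{b\}$.

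**Lemma 1.** *The recursion (4) has the following properties.*

1. *$\|w_t\|$ is nondecreasing. For fixed $f_0$, we have $H_t\to\infty$ uniformly in $p_0\in\Delta(B)$.*
2. *If $b$ is stable, there is $\beta<1$, independent of $\eta$, such that $p_T(b)\ge\beta$ for some $T$ implies $p_t(b)\to1$.*
3. *If some $w_T\ne0$, then $V_t\to1$ and $w_t$ converges to a nonzero altitude.*

*Proof.* (1) Exponential tilting does not lower the mean of the tilted variable. So $\langle w_{t+1},w_t\rangle\ge\|w_t\|^2$, which gives $\|w_{t+1}\|\ge\|w_t\|$. By Jensen's inequality and $\|w_t\|\le D$,

$$h_t\|w_t\|^2\le\log Z_t\le h_tD^2.\tag{5}$$

If $H_T\le R$, then $f_t\in[f_0,f_0+D^2R]$ for all $t\le T$. On this interval $h_t$ has a positive lower bound, so $T$ is bounded independently of $p_0$.

(2) By continuity there are $\beta<1$ and $\gamma>0$ with $\langle\psi_b-\psi_c,w(p)\rangle\ge\gamma$ whenever $p(b)\ge\beta$ and $c\ne b$. In this region, each ratio $p_t(c)/p_t(b)$ is multiplied by at most $e^{-\gamma h_t}$. The region is therefore invariant, and the ratios tend to zero.

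(3) Part 1 and Eq. (5) give $f_t\to\infty$, so $h_t\to0$. Expanding Eq. (4) gives $\|p_{t+1}-p_t\|=O(h_t)$ and

$$\|w_{t+1}\|^2-\|w_t\|^2=2h_t\Gamma(p_t)+O(h_t^2),\qquad\Gamma(p):=\mathrm{Var}_{c\sim p}\langle\psi_c,w(p)\rangle.$$

Suppose an accumulation point $\bar p$ has $\Gamma(\bar p)>0$. Take a ball around it on which $\Gamma\ge\gamma>0$. Each late step starting in the ball raises $\|w_t\|^2$ by at least $\gamma h_t$. Since $H_t\to\infty$, the sequence cannot remain in the ball. It thus crosses infinitely often from the ball of half the radius to the outside. Each crossing raises $\|w_t\|^2$ by a fixed amount, which is impossible for a bounded nondecreasing sequence.

Hence $\langle\psi_c,w(\bar p)\rangle=\|w(\bar p)\|^2$ on the support of $\bar p$, which says that $w(\bar p)$ is an altitude. There are finitely many altitudes and $w_{t+1}-w_t\to0$, so $w_t$ converges. Its limit has norm at least $\|w_T\|$. □

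**Lemma 2 (Takeover).** *Consider a prompt of acuteness $\kappa$. There are a completion $n$ and a nonempty proper subset $W\subset B$ with the following property. For all $\eta>0$, $V_0\in(0,1)$ and $\delta\in(\kappa,1)$, some full-support $p_0$ satisfies $p_0(W)=\delta$, $p_t(W)\to1$ and $w_t\ne0$ for large $t$.*

*Proof.* **Case 1: some triangle is not acute.** This means $\langle\psi_c-\psi_a,\psi_a\rangle\ge0$ for some distinct $n,a,c$. In particular, $\|\psi_c\|>\|\psi_a\|$. Set $W=B\setminus\{a\}$.

First start from $p_0(a)=1-\delta$ and $p_0(c)=\delta$. The log-odds of $c$ against $a$ change by

$$h_t\langle\psi_c-\psi_a,w_t\rangle\ge h_t\,p_t(c)\,\|\psi_c-\psi_a\|^2.$$

So $p_t(c)$ increases to 1, and $\|w_T\|>\|\psi_a\|$ for some $T$. By continuity, this inequality also holds for a nearby full-support $p_0$ with $p_0(a)=1-\delta$. Along that trajectory, Eq. (5) and Lemma 1 give, for $t\ge T$,

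$$\log\frac{p_{t+1}(a)}{p_t(a)}\le h_t\big(\langle\psi_a,w_t\rangle-\|w_t\|^2\big)\le-h_t\|w_T\|\big(\|w_T\|-\|\psi_a\|\big).$$

Hence $p_t(a)\to0$.

**Case 2: all triangles are acute.** Now every $b\in B$ is stable, for every choice of $n$.

*Choice of $n$ and $b$.* We find $n,b$ such that every minimizer $p^*$ of $\|w(p)\|$ over $\Delta(B)$ has $p^*(b)\le\kappa$. All minimizers have the same image $w^*=w(p^*)$.

Suppose first that the features are affinely independent. Let $(b,n)$ attain the minimum in Eq. (2), and put $\lambda(c)=-L(c,n)/L(n,n)$ for $c\in B$. These weights sum to one, and $\lambda-e_n=-Le_n/L(n,n)$. Since $KL=I-\mathbf 1\mathbf 1^\top/N$, the vector $K(\lambda-e_n)$ is constant on $B$. So $w(\lambda)$ is orthogonal to all differences of accepted features, and $\lambda$ is the unique minimizer of $\|w\|$ among weights summing to one.

If $\lambda\ge0$, then $p^*=\lambda$ and $p^*(b)=\kappa$. Otherwise the unique minimizer $p^*$ lies on the boundary of $\Delta(B)$, and we choose $b$ outside its support instead.

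Suppose next that the features are affinely dependent. Choose $n$ so that $0$ is an affine combination of the $\psi_c$, $c\in B$. All inner products $\langle\psi_c,\psi_{c'}\rangle$ are positive, so $w^*\ne0$. Optimality gives $\langle\psi_c,w^*\rangle\ge\|w^*\|^2$ on $B$. Equality everywhere would imply $0=\|w^*\|^2$, so the inequality is strict at some $b$. Every minimizer vanishes at this $b$.

Set $W=\{b\}$ and take $\beta\in(\delta,1)$ as in Lemma 1. It remains to find a full-support $p_0$ with $p_0(b)=\delta$ and $p_T(b)\ge\beta$ for some $T$. We keep $V_0$ fixed throughout.

*A backward estimate.* We use the cross-entropy $E(p)=-\sum_cp^*(c)\log p(c)\ge0$, the usual potential for multiplicative updates. By Eqs. (4) and (5),

$$E(p_{t+1})-E(p_t)\ge h_t\big(\|w_t\|^2-\langle w^*,w_t\rangle\big)\ge\tfrac12h_t\big(\|w_t\|^2-\|w^*\|^2\big).$$

Summing and using $\|w_t\|\ge\|w_0\|$ yields

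$$\|w_0\|^2-\|w^*\|^2\le2E(p_T)/H_T.\tag{6}$$

Let $p^\circ$ give mass $\beta$ to $b$ and spread the rest uniformly. The compact set $\{p:p(b)\ge\delta\}$ contains no minimizer, so $\|w(p)\|^2-\|w^*\|^2\ge\xi$ on it for some $\xi>0$. By Lemma 1, we can fix $T$ with $H_T>2E(p^\circ)/\xi$ for all $p_0$. Eq. (6) then shows that $p_T=p^\circ$ implies $p_0(b)<\delta$.

*Hitting the prescribed share.* Use the coordinates $x_c=\log(p(c)/p(b))$ for $c\in B\setminus\{b\}$. Then $p(b)=g(x):=(1+\sum_ce^{x_c})^{-1}$. Let $F$ be the continuous map from coordinates at time 0 to coordinates at time $T$. Since $h_t\le\eta/4$,

$$\|F(x)-x\|_\infty\le M:=T\eta D^2/2.$$

Write the coordinates of $p^\circ$ as $-s_0\mathbf 1$, and put $s_1=s_0+M$. The map

$$(x,s)\mapsto\Big(x-F(x)-s\mathbf 1,\ \ \mathrm{clip}_{[s_0,s_1]}\big(s+\delta-g(x)\big)\Big)$$

sends the box $[-s_1-M,-s_0+M]^{N-2}\times[s_0,s_1]$ continuously into itself. By Brouwer's theorem it has a fixed point $(x,s)$, and there $F(x)=-s\mathbf 1$.

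If $s=s_0$, the backward estimate gives $g(x)<\delta$, so the map would increase $s$. If $s=s_1$, then $x\le-s_0\mathbf 1$ and $g(x)\ge\beta>\delta$, so the map would decrease $s$. Thus $s$ is interior, which forces $g(x)=\delta$. Finally, $p_T(b)=g(-s\mathbf 1)\ge\beta$. Hence $p_t(b)\to1$ and $w_t\to\psi_b\ne0$. □

**Proof of Theorem 1 for decoupled classes.** On every prompt, apply Lemma 2 with $V_0=u+(1-u)(1-j)$. In the first instance, take $\delta=\rho(u,j)$ and declare exactly $W$ correct. In the second, take $\delta=1-\rho(u,j)$ and declare exactly $B\setminus W$ correct. Both have confusion matrix

$$\big(u,\ (1-u)(1-j),\ 0,\ (1-u)j\big)$$

on every prompt. Lemma 1 gives $V_t\to1$, so the accuracies tend to 1 and 0.

**Extension to generic classes.** Let $P=|Q|$. The confusion matrix with statistics $(u,j)$ and true-positive rate $\tau$ is

$$\big(u\tau,\ (1-u)(\tau-j),\ u(1-\tau),\ (1-u)(1-\tau+j)\big).\tag{7}$$

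Its acceptance rate is $V^\tau=\tau-(1-u)j$, and its precision is $\rho^\tau=u\tau/V^\tau$. Write $P(1-V^\tau)=k+\alpha$, with $k$ an integer and $\alpha\in[0,1)$.

If $P(1-V^1)<1$, take $\tau=1$. Then $k=0$ and $\alpha>0$. Otherwise take $\tau\in(j,1)$ so close to 1 that $\alpha>0$, $\rho^\tau\in(\bar\kappa,1-\bar\kappa)$ and $Pu(1-\tau)<1$. Then $1\le k\le P-1$.

On $q_1$, use the two single-prompt instances above with acceptance rate $1-\alpha$ and precision $\rho^\tau$. Let the verifier reject everything on $k$ other prompts and accept everything on the rest. Only $q_1$ is active.

By Lemma 1, in each instance $\theta_t/H_t$ converges to a nonzero altitude $v$ of $q_1$. On each $q\ne q_1$, the policy therefore concentrates on the maximizers of $\langle v,\phi(\cdot,q)\rangle$, whatever the base policy on $q$. These form a proper subset by genericity. Declare them correct in the first instance, and declare their complement correct in the second.

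Give the correct completions initial mass $\rho^\tau$ on fully accepted prompts, and $Pu(1-\tau)/k$ on fully rejected prompts if there are any. The two instances then have equal confusion matrices on each prompt, and these average to Eq. (7). □

## B FULL PROOF OF THEOREM 2

**Part (a): a maximum principle.** Work on one active prompt with $\kappa>0$. Define

$$m_t(c)=\sum_{s<t}h_sp_s(c)\ \ (c\text{ accepted}),\qquad m_t(c)=-\sum_{s<t}h_s\nu_s(c)\ \ (c\text{ rejected}).$$

The positive entries sum to $H_t$ and the negative entries to $-H_t$. By Eq. (3), $\pi_t(c)\propto\pi_0(c)e^{Y_t(c)}$ with $Y_t=Km_t$. Since $m_t$ sums to zero, $LY_t=m_t$.

Put $G_t(c)=\max_aY_t(a)-Y_t(c)\ge0$ and $\ell_c=L(c,c)>0$. Then $LG_t=-m_t$. Eq. (2) gives $-L(c,n)\ge\kappa\ell_n$ for $n\neq c$, so

$$\ell_cG_t(c)\ge\kappa\sum_{n\ne c}\ell_nG_t(n)-m_t(c).$$

In particular, $\ell_nG_t(n)\ge|m_t(n)|$ for every rejected $n$. Substituting this back and using $\kappa\le1$ gives

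$$\ell_cG_t(c)\ge\begin{cases}\kappa H_t-m_t(c),&c\text{ accepted},\\ \kappa H_t,&c\text{ rejected}.\end{cases}\tag{8}$$

**A gap in the initial probabilities.** Assume the precision exceeds $1-\kappa^{N-1}$. We find a nonempty set $S$ of true positives and $\varepsilon\in[0,\kappa)$ such that

$$p_0(c)\le\varepsilon\,p_0(a)\quad\text{for all }a\in S\text{ and all accepted }c\notin S.$$

If there is no false positive, take all accepted completions and $\varepsilon=0$. Otherwise sort the entries of $p_0$ as $p^{(1)}\ge p^{(2)}\ge\cdots$, and let $i\le N-1$ be the first position of a false positive. We have $p^{(1)}\ge1/(N-1)\ge\kappa$ and $p^{(i)}<\kappa^{N-1}\le\kappa^i$. So some $l<i$ satisfies $\varepsilon:=p^{(l+1)}/p^{(l)}<\kappa$. Let $S$ consist of the first $l$ completions.

**The gap persists.** We claim that $p_t(c)\le\varepsilon$ for all $t$ and all accepted $c\notin S$. This holds at $t=0$. If it holds at all times before $t\ge1$, then $m_t(c)\le\varepsilon H_t$ for these $c$. Eq. (8) gives

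$$G_t(c)\ge(\kappa-\varepsilon)H_t/\ell_c>0\quad\text{for every }c\notin S.$$

Thus $Y_t$ is maximized at some $a\in S$, and every $c\notin S$ satisfies

$$\frac{\pi_t(c)}{\pi_t(a)}\le\frac{\pi_0(c)}{\pi_0(a)}\,e^{-(\kappa-\varepsilon)H_t/\ell_c}.$$

For accepted $c$, the right side is at most $\varepsilon$, which closes the induction. Since $H_t\to\infty$, the same bound gives $\pi_t(S)\to1$.

For the second claim of (a), note that $\mathrm{TP}\ge U_0J_0$. The true-positive mass on each prompt is therefore at least $1-|Q|(1-U_0J_0)>1-\kappa_q^{N-1}$, and so is the precision. Active prompts reach accuracy 1. Inactive prompts keep their initial accuracy because the class is decoupled.

**Part (c).** In the tabular class, an accepted logit grows by $h_tp_t(c)$ and rejected logits decrease. An initially most likely accepted completion $a$ therefore stays most likely among the accepted ones, so $p_t(a)\ge1/(N-1)$. If the precision exceeds $1-1/(N-1)$, then $a$ is correct and each false positive $b$ has $\varepsilon_b:=p_0(b)/p_0(a)<1$.

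By induction, the log-odds of $a$ against $b$ grow by at least $h_t(1-\varepsilon_b)/(N-1)$ per step. Against a rejected completion they grow by at least $h_t/(N-1)$. Hence $\pi_t(a)\to1$, and the second claim follows as before.

Part (b) uses one more lemma.

**Lemma 3.** *Consider a single active prompt. If some $v$ satisfies $\langle v,\phi_a-\phi_n\rangle\ge1$ for all accepted $a$ and rejected $n$, then $V_t\to1$ for every $\eta>0$.*

*Proof.* Eq. (3) gives $\langle v,\theta_t\rangle\ge H_t$. Up to a term independent of $c$, the inner product $\langle\phi_c,\theta_t\rangle$ equals $\log(\pi_t(c)/\pi_0(c))$. The entropy of $\nu_t$ is at most $\log N$, so

$$\langle\theta_t,w_t\rangle\le f_t+\log N-\log\min_c\pi_0(c).$$

If $f_t$ were bounded above, expanding $\|\theta_t+h_tw_t\|^2$ would give $\|\theta_t\|^2=O(H_t)$. This contradicts $\langle v,\theta_t\rangle\ge H_t\to\infty$. Hence $\sup_tf_t=\infty$.

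As a function of $\theta$, the log-odds $f$ has gradient $w$ and Hessian $\mathrm{Cov}_p(\phi)-\mathrm{Cov}_\nu(\phi)\succeq-\Lambda I$, where $\Lambda=\max_c\|\phi_c\|^2$. So $f_{t+1}\ge f_t$ whenever $h_t\le2/\Lambda$, which holds for all sufficiently large $f_t$. Thus $f_t\to\infty$. □

**Part (b).** Put $z=|Q|(1-u)\in(0,1)$. On prompts not mentioned below, declare every completion correct and accepted.

Suppose some $\kappa_q=0$. Use on $q$ the collapsing single-prompt instance of Theorem 1 with statistics $(1-z,j)$ and no false negatives. Only $q$ is active, and the overall statistics are $(u,j)$.

Otherwise the class is not decoupled. Then there are prompts $q\ne q'$ and a difference $v=\phi(b,q')-\phi(a,q')$ for which $\langle v,\phi(\cdot,q)\rangle$ is nonconstant. On $q$, let both verifier and oracle accept exactly the maximizers of this function, and give the other completions total mass $zj$. On $q'$, accept everything, declare only $a$ correct, and give $a$ mass $1-z(1-j)$. The overall statistics are again $(u,j)$.

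Only $q$ is active, and $\langle v,w_t\rangle$ has a positive lower bound. So $\langle v,\theta_t\rangle\to\infty$ and $\pi_t(a\mid q')\to0$. Lemma 3, applied to a multiple of $v$, gives $V_t\to1$. □

## C FULL PROOF OF THEOREM 3

**Part (a): construction.** We treat one prompt and use orthogonal copies for general $Q$. Let $\mathcal A=\{1,\dots,N\}$, ignoring indices above $N$, and set

$$y_1=(4,4),\qquad y_2=(2,1),\qquad y_3=(16,0),\qquad y_5=(4,2),$$

with $y_i=(0,0)$ for all other $i$. The features $\phi_i=(y_i,e_i/4)\in\mathbb R^{2+N}$ are linearly independent. So the class is fully expressive, and Lemma 3 applies to every nonconstant verifier.

The oracle accepts $\{1,6\}$. The verifier $r^{(1)}$ accepts $\{1,2,5\}$, and $r^{(2)}$ accepts $\{1,3,5\}$.

**Training on $r^{(1)}$.** Write $\theta_t=(\vartheta_t,m_t/4)$ with $m_t$ as in Appendix B, so $|m_t(i)|\le H_t$. Accepted points $y_i$ have second coordinate at least 1, and rejected points have second coordinate 0. Hence $\|\vartheta_t\|\ge H_t$.

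The discs of radius $1/2$ around $y_2$ and $y_5$ lie in the triangle with vertices $y_1,y_3,y_4$. For each $i\in\{2,5\}$, some $k\in\{1,3,4\}$ therefore satisfies

$$\langle\phi_k-\phi_i,\theta_t\rangle\ge\|\vartheta_t\|/2-H_t/8\ge3H_t/8.$$

So $\pi_t(2)$ and $\pi_t(5)$ vanish. Since $V_t\to1$, we get $\pi_t(1)\to1$.

**Training on $r^{(2)}$.** The values $\langle y_3-y_1,y_i\rangle$ are at least 32 on accepted completions and at most 20 on rejected ones. Thus $\langle\phi_3-\phi_1,w_t\rangle\ge12-1/16$, and $\pi_t(1)\to0$. Also $\pi_t(6)\to0$ because $V_t\to1$. Hence $U_t^{(2)}\to0$.

**Matching the confusion matrix.** Choose $0<s<\min\{\mathrm{FP},\mathrm{TN}\}$, or $s=\mathrm{FP}$ if $N=4$. Set

$$\pi_0(1)=\mathrm{TP},\qquad\pi_0(2)=\pi_0(3)=s,\qquad\pi_0(5)=\mathrm{FP}-s,\qquad\pi_0(6)=\mathrm{FN}.$$

Spread the mass $\mathrm{TN}-s$ over the remaining completions. Both verifiers then have the prescribed matrix.

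**Part (b): opposite directions.** Let $a,b$ be completions at maximal feature distance on $q_1$, and let $v=\phi(a,q_1)-\phi(b,q_1)$. This is a nonzero altitude. By maximality and Cauchy–Schwarz, $a$ is stable when only $b$ is rejected, and vice versa.

On every prompt, declare the maximizers of $\langle v,\phi(\cdot,q)\rangle$ correct. They form a proper subset, which on $q_1$ is $\{a\}$.

On $q_1$, let $r^{(1)}$ reject only $b$ and let $r^{(2)}$ reject only $a$. Give both completions mass $s<1/2$, with $s/(1-s)$ above the two constants $\beta$ of Lemma 1. Both verifiers will be constant on every other prompt.

For every $\eta$, Lemma 1 gives $\theta_t/H_t\to v$ under $r^{(1)}$ and $\theta_t/H_t\to-v$ under $r^{(2)}$. Every prompt thus concentrates on the maximizers in the first run and on the minimizers in the second. The accuracies tend to 1 and 0.

**Matching the statistics.** Let $P=|Q|$, which exceeds 10 by assumption. Take two further prompts $q_2,q_3$ with correct mass $2s$ and $s$. Let $r^{(1)}$ reject everything on $q_2$ and accept everything on $q_3$, and let $r^{(2)}$ do the reverse. For either verifier, the confusion matrices on $q_1,q_2,q_3$ sum to

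$$(2s,\ 2-3s,\ 2s,\ 1-s).\tag{9}$$

Choose $\tau$ within $1/(2P)$ of $(1+j)/2$ so that $k:=PV^\tau-(2-s)$ is an integer. Each entry of Eq. (7), multiplied by $P$, is at least

$$\tfrac12\min\{u,1-u\}\big(P(1-j)-1\big)>2.$$

Subtracting Eq. (9) therefore leaves four positive numbers $(x_1,x_2,x_3,x_4)$, with $x_1+x_2=k$ and $x_3+x_4=P-3-k$.

Let both verifiers accept everything on $k$ of the remaining prompts, each with correct mass $x_1/k$. Let both reject everything on the other $P-3-k$, each with correct mass $x_3/(P-3-k)$. Both overall confusion matrices then equal Eq. (7). □
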